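\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calD}{\mathcal{D}}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{The Regret of Collaborative Learning with Bounded Memory,\\ and the Green's Function of the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bandit dynamics of Su, Zubeldia and Lynch, in which each of $N$ agents on a graph remembers one of $K$ arms, tries the arm of a random neighbor, and switches after a success. The mean-field limit of these dynamics does not depend on the graph, and its regret stays bounded however close the arms are. We ask which graphs share the latter property. The answer is given by $g_T(i)$, the expected time that a random walk started at $i$ spends at $i$ before an exponential time of mean $T$.
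\begin{itemize}
\item On every graph and at every horizon $T\ge1$, the worst-case regret per agent, averaged with degree weights, lies between constant multiples of $\min_i g_T(i)$ and $\max_i g_T(i)$. The constants depend only on $K$ and on the exploration probability. This determines the order of the regret on all vertex-transitive graphs. Apart from a term $T/N$, it is $\sqrt T$ on the cycle, $\log T$ on the planar torus, and constant in higher dimensions. In large groups of this kind, the regret is bounded exactly when the walk is transient.
\item If the graph is vertex-transitive and $g_T$ varies slowly, then for arms that are nearly tied at a suitable scale the regret is $(1+o(1))\,g_T\log K$. The mean-field value is $\log K$.
\end{itemize}
The first result needs no assumption on degrees, expansion or gaps.
\end{abstract}

\section{Introduction}

A single agent with finitely many memory states cannot learn to pull only the best arm of a bandit \cite{CH}. Su, Zubeldia and Lynch \cite{SZL} showed that a group of such agents can, by imitating one another. They proved two kinds of guarantees:
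\begin{itemize}
\item On a large connected regular graph, all agents settle on the best arm with probability exponentially close to one.
\item When the minimum degree diverges, the proportions of agents preferring each arm follow a system of ODEs over any fixed time horizon.
\end{itemize}
Neither guarantee distinguishes among the graphs to which it applies, and neither measures the reward lost along the way.

The ODEs make a strong prediction about this loss. Let $p_1>p_2\ge\dots\ge p_K$ be the mean rewards and let $y_k$ be the proportion preferring arm $k$. Once every agent has a preference, the ODEs give
\[
\frac{d}{dt}\log y_1(t)=\sum_{k}(p_1-p_k)\,y_k(t).
\]
The right-hand side is the rate at which regret accrues. Starting from equal proportions, the total regret per agent is therefore $\log K$, whatever the gaps. This is the familiar potential argument for multiplicative weights. However, a gap $\Delta$ takes time at least of order $1/\Delta$ to resolve, so an approximation over a fixed horizon cannot justify a bound that is uniform in the gaps. On which graphs does imitation really have bounded regret, and how large is the regret on the others?

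\medskip
\noindent{\bf Approach and key contributions}:
We show that the regret is governed by the returns of a single random walk to its starting point.
\begin{itemize}
\item For the upper bound in Theorem \ref{thm:main}, we give each agent a number in $[0,1]$ that vanishes whenever the agent prefers a bad arm. These numbers are copied or averaged along with the preferences, and they evolve linearly, although the preferences do not. Their second moments can be controlled by the Green's function.
\item For the lower bound, we show that neighbors disagree for only an $O(1/\min_i g_T(i))$ fraction of the time, and it is only at such disagreements that one arm displaces another. The same two estimates give the learning time for each individual gap (Theorem \ref{thm:time}).
\item For nearly tied arms we find the leading constant (Theorem \ref{thm:const}).
\end{itemize}
All results concern the dynamics of \cite{SZL} without modification, started with no agent having a preference.

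\section{Related Work}

\begin{itemize}
\item {\bf Regret of imitation dynamics:}
Celis, Krafft and Vishnoi \cite{CKV} bounded the average regret of a synchronous imitation rule on the complete graph by comparing it with multiplicative weights. Lazarsfeld and Alistarh \cite{LA} obtained regret $O(\log K+\log^3N)$ for a related rule, also on the complete graph, with the mean rewards treated as constants. Li et al.\ \cite{Li} treat general graphs by forwarding recommendations along long random walks, and prove eventual learning. To our knowledge, no gap-free regret bound was known for the dynamics of \cite{SZL} on sparse graphs.

\item {\bf Biased voter models:}
With two arms and no undecided agents, the dynamics are the biased voter model \cite{Schwartz}. Berenbrink et al.\ \cite{BGKM} bound the consensus time of a synchronous version on regular graphs in terms of conductance. The closest work in spirit is by Hartarsky, Martinelli and Toninelli \cite{HMT}. They bound the relaxation time of the dual process by effective resistances, and the bound is sharp on many graphs when the bias is of order $1/N$. That regime corresponds to the term $T/N$ in our examples. We need two-sided estimates for all biases and all times, including times far below the mixing time of the walk.

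\item {\bf Weak selection:}
It is known that weak selection in a voter model leads to mean-field equations whose coefficients involve coalescing random walks. See \cite{CDP,CD} for lattices and tori of dimension at least three, \cite{Chen} for more general graphs, and \cite{DZ} for the logarithmic correction in the plane. A limit of this type is one step in the proof of Theorem \ref{thm:const}, and we prove the version that we need. Such limits hold on bounded intervals of rescaled time, so they do not by themselves bound the total regret.

\item {\bf Linear systems:}
Our auxiliary process is a relative of the smoothing process \cite[Chapter IX]{Liggett} and of the averaging process \cite{AL}. The use of the Green's function to bound second moments comes from the theory of such systems. Our contribution is to embed one in the bandit dynamics so that its variance bounds the regret.
\end{itemize}

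\section{Model}\label{sec:model}

We use the model of \cite{SZL}, with the clock rate set to one.

\subsubsection*{Social group}
The agents are the $N$ vertices of a finite undirected graph without isolated vertices. Agent $i$ has degree $d_i$ and weight $\pi_i=d_i/\sum_jd_j$. Let $P$ be the transition matrix of the simple random walk, and put $L=I-P$ and $c_{ij}=\pi_iP(i,j)=c_{ji}$. With $\ip fh=\sum_i\pi_if_ih_i$ and $\|f\|^2=\ip ff$, we have
\begin{equation}\label{eq:dir}
\ip f{Lh}=\frac12\sum_{i,j}c_{ij}(f_j-f_i)(h_j-h_i).
\end{equation}

\subsubsection*{Learning dynamics}
There are $K\ge2$ Bernoulli arms with means $1\ge p_1>p_2\ge\dots\ge p_K\ge0$, and all pulls are independent. Agent $i$ has a memory state $X_i(t)\in\{0,1,\dots,K\}$. It is \emph{undecided} if $X_i=0$, and otherwise it is \emph{decided} and prefers arm $X_i$. Initially all agents are undecided.

Fix $\mu\in(0,1]$. Each agent acts at the times of its own Poisson clock of rate one. An undecided agent pulls a uniformly random arm with probability $\mu$, and otherwise consults a uniformly random neighbor. A decided agent always consults a uniformly random neighbor. Consulting means pulling the neighbor's preferred arm, or pulling nothing if the neighbor is undecided. The agent adopts the pulled arm if and only if the reward is $1$.

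\subsubsection*{Regret}
Let $\Delta_k=p_1-p_k$, and let $n_{ik}(T)$ be the number of pulls of arm $k$ by agent $i$ up to time $T$. The regret and the worst-case regret are
\[
R(T)=\sum_i\pi_i\sum_{k=1}^K\Delta_k\,\E\,n_{ik}(T),\qquad R^*(T)=\sup_{p_1,\dots,p_K}R(T).
\]
On a regular graph, $R(T)$ is the ordinary average over agents. Ticks at which no arm is pulled are not charged. Charging $p_1$ for each would add at most $K/\mu$, by \eqref{eq:undecided} below.

\subsubsection*{Green's function}
For $T>0$ let
\[
\Gamma_T=(T^{-1}I+L)^{-1}=\int_0^\infty e^{-t/T}e^{-tL}\,dt,\qquad g_T(i)=\Gamma_T(i,i).
\]
Put $g_T^-=\min_ig_T(i)$ and $g_T^+=\max_ig_T(i)$. On a vertex-transitive graph these coincide, and we write $g_T$. The return probability $e^{-tL}(i,i)$ is nonincreasing in $t$, so $g_T(i)$ is within a factor $e$ of the expected time that a rate-one walk from $i$ spends at $i$ during $[0,T]$. Also, $g_T(i)$ increases with $T$, and $1/2\le g_T(i)\le T$ for $T\ge1$.

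\subsubsection*{System state}
We construct $X$ from two independent rate-one Poisson processes at each agent $i$.
\begin{itemize}
\item An \emph{arrow} names a uniformly random neighbor $j$. It acts only if $i$ is decided.
\item A \emph{trial} names a uniformly random arm with probability $\mu$, and a uniformly random neighbor otherwise. It acts only if $i$ is undecided.
\end{itemize}
Each point also carries an independent uniform mark $U\in[0,1)$. When it acts, $i$ adopts the named arm $k$, or the preferred arm $k$ of the named neighbor, if and only if $U<p_k$.

Let $\zeta_i$ be the time of the first trial at $i$ that names an arm $k$ and has $U<p_k$. Agent $i$ is decided from time $\zeta_i$ on, so
\begin{equation}\label{eq:undecided}
\Pp(X_i(t)=0)\le\Pp(\zeta_i>t)=e^{-\nu t},\qquad \nu=\frac\mu K\sum_{k=1}^Kp_k .
\end{equation}
From now on, $y_k(t)=\sum_i\pi_i\Pp(X_i(t)=k)$.

\section{Main Results}

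We treat the worst case over all instances in Section \ref{sec:worst}, individual instances in Section \ref{sec:inst}, and the relation to the mean-field limit in Section \ref{sec:mf}. Below, $C$ denotes an absolute constant.

\subsection{Worst-case regret}\label{sec:worst}

\begin{theorem}\label{thm:main}
For every graph, every $K\ge2$, every $\mu\in(0,1]$ and every $T\ge1$,
\[
\frac{\mu^3}{900}\,g_T^-\ \le\ R^*(T)\ \le\ C\left(\frac{K\log K}{\mu}\,g_T^++\frac{K^4}{\mu^4}\right).
\]
In particular, $R^*(T)\asymp g_T$ on vertex-transitive graphs, with constants depending only on $K$ and $\mu$.
\end{theorem}

The lower bound is proved in Appendix \ref{app:lower} and the upper bound in Appendix \ref{app:upper}.

\begin{corollary}\label{cor:ex}
Fix $K$ and $\mu$, and let $T\ge1$.
\begin{enumerate}
\item On the torus $(\mathbb Z/n\mathbb Z)^d$, with $d$ fixed and $N=n^d$,
\[
R^*(T)\asymp\frac TN+\begin{cases}\sqrt T,&d=1,\\ \log(1+T),&d=2,\\ 1,&d\ge3.\end{cases}
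\]
\item On regular graphs with spectral gap at least a fixed $\gamma>0$, $R^*(T)\asymp1+T/N$.
\item On every connected regular graph, $R^*(T)=O(\sqrt T+T/N)$. Thus the cycle is the worst such graph, up to constants.
\item On every graph with minimum degree $D$, $R^*(T)=O(1+T/D)$.
\item Suppose that vertex-transitive graphs converge locally, as $N\to\infty$, to an infinite connected locally finite graph. Then $\sup_T\limsup_NR^*(T)<\infty$ if and only if the limit graph is transient.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first four parts, integrate the following bounds on $e^{-tL}(i,i)$. On the torus it is of order $(1+t)^{-d/2}+1/N$. In part 2 it lies between $1/N$ and $1/N+e^{-\gamma t}$. On connected regular graphs it is at most $C(t^{-1/2}+1/N)$ \cite[Chapter 6]{AF}. In part 4 it is at most $e^{-t}+1/D$, because all entries of $P^m$ are at most $1/D$ for $m\ge1$. In part 5, $g_T$ converges for each fixed $T$ to its value on the limit graph. That value is bounded in $T$ exactly in the transient case.
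\end{proof}

\begin{remark}
For fixed $K$, a lone agent with unlimited memory has minimax regret of order $\sqrt T$ \cite{BC}. On a long cycle, agents with $K+1$ memory states match this order. On a large planar torus they already reduce it to $\log T$.
\end{remark}

The coefficient of $g_T^+$ is optimal in $K$ up to the logarithm, as the following example shows.

\begin{example}
Take the complete graph with $N=K+1$, and $p=(1,\frac12,\dots,\frac12)$. The arm named at time $\zeta_i$ is arm $1$ with probability $2/N$. So with probability at least $(1-2/N)^N\ge1/27$, nobody ever adopts arm $1$. Hence $\liminf_TR(T)/T\ge1/54$, whereas $g_T/T\to1/(K+1)$.
\end{example}

\subsection{Individual instances}\label{sec:inst}

Dividing all the means by $p_1$ only speeds up $X$ by the factor $1/p_1$, so we state the next result for $p_1=1$.

\begin{theorem}\label{thm:time}
Let $p_1=1$ and $\Delta=1-p_2$. For every graph and every $T\ge1$,
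\[
\frac{\mu p_2}{K}-\frac{5K}{\mu}\cdot\frac{\Delta T}{g_T^-}\ \le\ 1-y_1(T)\ \le\ C\left(\frac K\mu\cdot\frac{g_T^+}{\Delta T}+\frac{K^4}{\mu^4T}\right).
\]
\end{theorem}

The proof is also in Appendices \ref{app:lower} and \ref{app:upper}. Fix $K$ and $\mu$, and let $\Delta\le1/2$. The theorem says that on a vertex-transitive graph, almost all agents prefer the best arm at time $T$ if and only if $\Delta T$ is large compared with $g_T$. When $N\Delta$ is large, the time this takes is of order $\Delta^{-2}$ on the cycle, $\Delta^{-1}\log(1/\Delta)$ on the planar torus, and $\Delta^{-1}$ in higher dimensions.

If $g$ changes little over a wide range of times around the learning time, we can identify the constant in the regret.

\begin{theorem}\label{thm:const}
Fix $K$, $\mu$ and $0=\delta_1<\delta_2\le\dots\le\delta_K\le1$. Consider a sequence of vertex-transitive graphs, with numbers $\varepsilon\in(0,1]$ and $s,T\ge1$ that vary along the sequence. Let $p_k=1-\varepsilon\delta_k$ and $\theta=g_T/\varepsilon$. Suppose that
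\[
g_s/g_T\to1,\qquad s/\theta\to0,\qquad \theta/T\to0 .
\]
Then $R(T)/g_T\to\log K$.
\end{theorem}

The proof is in Appendix \ref{app:const}. Note that the limit depends on neither $\mu$ nor the $\delta_k$.

\subsection{Regret versus the mean-field limit}\label{sec:mf}

The next examples compare the true regret with the mean-field value $\log K$.

\begin{example}
Suppose that $\varepsilon\to0$, $\varepsilon T\to\infty$ and $T=o(N)$, and take $s=\varepsilon^{-1/2}$. On the complete graph, Theorem \ref{thm:const} gives $R(T)\to\log K$. On the torus of dimension $d\ge3$, the limit is $\log K$ times the expected number of visits to the origin of the simple random walk on $\mathbb Z^d$. For $d=3$ this is about $1.516\log K$.

On the planar torus with $T\to\infty$ and $T=O(N)$, take instead $\varepsilon=(\log T)^2/T$ and $s=1/\varepsilon$. Then $g_s\sim g_T\sim\frac1\pi\log T$, so $R(T)\sim\frac1\pi\log K\log T$.
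\end{example}

\begin{example}
Take the Cartesian product of a complete graph on $D$ vertices with a cycle. If $D\to\infty$, the mean-field theorem of \cite{SZL} applies. The return probability is $\frac1D+(1-\frac1D)e^{-tD/(D+1)}$ times that of the cycle at time $2t/(D+1)$. Theorem \ref{thm:main} gives
\[
R^*(T)\asymp1+\sqrt{T/D}+T/N .
\]
So the prediction of bounded regret fails once $T\gg D$, however large the group is. By part 4 of Corollary \ref{cor:ex}, it cannot fail earlier on any graph of minimum degree at least $D$.
\end{example}

\section{Concluding Remarks}

The graph does not appear in the mean-field equations, but it determines how much reward is lost when the arms are hard to tell apart. We found the order of this loss whenever $g_T^+$ and $g_T^-$ are comparable. On strongly inhomogeneous graphs such as the star, our two bounds differ, and we do not know a general formula. We also leave open the sharp dependence on $K$ for a given graph. In particular, we do not know whether the worst-case regret of large groups on bounded-degree expanders is $O(\log K)$ when all the means are bounded away from zero.

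\appendix

\section{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:time}}\label{app:lower}

\subsection{Preliminaries}

The facts in this subsection are used in all three appendices. The jump rates of $X$ and the gaps are linear in $p$. Hence the regret of $p$ at horizon $T$ equals the regret of $p/p_1$ at horizon $p_1T$. Since $g_T^+$ increases with $T$, and we prove the upper bound for all $T>0$, we may assume throughout that $p_1=1$. Then $\mu/K\le\nu\le1$.

Put $\Delta_0=0$ and $\bar\Delta=K^{-1}\sum_k\Delta_k$. Agent $i$ incurs regret at rate
\[
\sum_jP(i,j)\Delta_{X_j}+\mu\ind{X_i=0}\Big(\bar\Delta-\sum_jP(i,j)\Delta_{X_j}\Big).
\]
Since $\pi P=\pi$, it follows from \eqref{eq:undecided} that
\begin{equation}\label{eq:pref}
|R(T)-\tilde R(T)|\le\frac{\mu\Delta_K}{\nu}\le K\Delta_K,\qquad\text{where }\ \tilde R(T)=\int_0^T\sum_{k=1}^K\Delta_ky_k(t)\,dt .
\end{equation}

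For $k,l\ge1$ let $B_{kl}(t)=\sum_{i,j}c_{ij}\Pp(X_i(t)=k,X_j(t)=l)$, which is symmetric in $k$ and $l$. Let $\alpha_k(t)$ be the expected $\pi$-weighted rate at which undecided agents adopt arm $k$. Then
\begin{equation}\label{eq:y}
y_0'=-\sum_{k=1}^K\alpha_k,\qquad y_k'=\alpha_k+\sum_{l=1}^K(p_k-p_l)B_{kl}\quad(k\ge1).
\end{equation}
In particular, $y_1$ is nondecreasing.

For $s\ge0$ let $M_s=(I+sL)^{-1}$. This is a stochastic matrix, and for $s>0$ we have $\Gamma_s=sM_s$ and $L\Gamma_s=I-M_s$.

The \emph{drift} of a function of a jump process is the sum, over all possible jumps, of the rate times the increment. All our rates are bounded, so the change in the expectation is the time integral of the expected drift. If $H$ is self-adjoint for $\ip\cdot\cdot$, then adding $x$ to the coordinate $f_i$ changes $\ip f{Hf}$ by
\begin{equation}\label{eq:jump}
2\pi_i(Hf)_i\,x+\pi_iH(i,i)\,x^2 .
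\end{equation}

\subsection{Neighbors rarely disagree}

\begin{lemma}\label{lm:flip}
Let $f(t)\in\{0,1\}^N$ change one coordinate at a time, with coordinate $i$ flipping at a bounded rate $\rho_i(t)$. Put $\rho=\sum_i\pi_i\rho_i$. Suppose that the drift of $f$ is at least $-Lf-\xi$ coordinatewise, where $\xi(t)\ge0$. Then for all $s,t>0$,
\[
g_s^-\int_0^t\E\rho\ \le\ s\,\E\|f(t)\|^2+2\int_0^t\E\|f\|^2+2s\int_0^t\E\ip1\xi .
\]
\end{lemma}

\begin{proof}
We have $0\le\Gamma_sf\le s$ coordinatewise and $\ip{\Gamma_sf}{Lf}\le\|f\|^2$. By \eqref{eq:jump}, the drift of $\ip f{\Gamma_sf}$ is therefore at least $-2\|f\|^2-2s\ip1\xi+g_s^-\rho$. Take expectations, integrate, and use $0\le\ip f{\Gamma_sf}\le s\|f\|^2$.
\end{proof}

We apply the lemma to $f_i=\ind{X_i=1}$ and $\xi_i=\ind{X_i=0}$. If $X_i=1$, the drift of $f_i$ is at least $-\sum_jP(i,j)(1-f_j)=-(Lf)_i$. If $X_i\ge2$, it equals $(Pf)_i=-(Lf)_i$. If $X_i=0$, it is nonnegative, while $-(Lf)_i-1\le0$. Moreover, $\E\rho\ge\sum_{k\ge2}B_{1k}$. Taking $s=t=T$, we obtain
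\begin{equation}\label{eq:B}
\int_0^T\sum_{k\ge2}B_{1k}\ \le\ \Big(3+\frac2\nu\Big)\frac T{g_T^-}.
\end{equation}

Let $\Delta=1-p_2$ and $J=\{k:p_k=p_2\}$. In the equation \eqref{eq:y} for $k\in J$, only the term $l=1$ can be negative. Also $y_0(t)\ge\int_t^\infty\sum_{k\in J}\alpha_k$. The first trial of an agent names an arm of $J$ and succeeds with probability $\mu|J|p_2/K$, so $\int_0^\infty\sum_{k\in J}\alpha_k\ge\mu|J|p_2/K$. Combining these facts with \eqref{eq:B}, we get, for $t\le T$,
\begin{equation}\label{eq:low}
1-y_1(t)\ \ge\ y_0(t)+\sum_{k\in J}y_k(t)\ \ge\ \frac{\mu|J|p_2}K-\Big(3+\frac2\nu\Big)\frac{\Delta T}{g_T^-}.
\end{equation}
Since $3+2/\nu\le5K/\mu$, this proves the lower bound in Theorem \ref{thm:time}. For Theorem \ref{thm:main} we consider two cases.

\paragraph{Case 1: $T\ge64/\mu^2$.}
Take $p_2=\dots=p_K=1-\Delta$ with $\Delta=\mu^2g_T^-/(56T)\le1/56$. Then $\nu\ge\mu/2$, so $3+2/\nu\le7/\mu$. Also $\mu|J|p_2/K\ge\mu/4$. Thus \eqref{eq:low} gives $1-y_1\ge\mu/8$ on $[0,T]$. By \eqref{eq:undecided} and \eqref{eq:pref},
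\[
R(T)\ \ge\ \Delta\Big(\frac{\mu T}8-\frac1\nu-\frac\mu\nu\Big)\ \ge\ \Delta\Big(\frac{\mu T}8-\frac4\mu\Big)\ \ge\ \frac{\Delta\mu T}{16}=\frac{\mu^3g_T^-}{896}.
\]

\paragraph{Case 2: $1\le T<64/\mu^2$.}
Take $p=(1,0,\dots,0)$. The first tick of each agent already gives
\[
R(T)\ge(1-e^{-1})\frac\mu2\ge\frac\mu4\ge\frac{\mu^3T}{256}\ge\frac{\mu^3g_T^-}{256}.
\]

\section{Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:time}}\label{app:upper}

For $1\le l<K$ put $b_l=p_l-p_{l+1}$ and $z_l=\sum_{k>l}y_k$. Summation by parts gives
\begin{equation}\label{eq:layers}
\tilde R(T)=\sum_{l=1}^{K-1}b_l\int_0^Tz_l(t)\,dt .
\end{equation}
We bound each term by means of an auxiliary process.

\subsection{An embedded averaging process}

Fix $l$ with $b_l>0$ and $p_l>1/2$. Call the arms $1,\dots,l$ \emph{good} and the others \emph{bad}. Put
\[
a=p_{l+1},\qquad b=b_l,\qquad \kappa=a+\frac b2\in\Big(\frac14,1\Big],\qquad q=q_l=\frac\mu K\sum_{k\le l}p_k .
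\]
Let $W_i(0)=1$ if the first trial at $i$ names a good arm $k$ and has $U<p_k$, and let $W_i(0)=0$ otherwise. These variables are independent Bernoulli with mean $q$. At an arrow at $i$ naming $j$, \emph{provided that both $i$ and $j$ are decided}, set
\[
W_i\gets\begin{cases}W_j,&U<a,\\ (W_i+W_j)/2,&a\le U<a+b,\\ W_i,&U\ge a+b.\end{cases}
\]
There are no other changes, so $W_i\in[0,1]$. We reveal all the trials at time $0$. This makes $W$ adapted, and it does not alter the rates of the arrows.

\begin{lemma}\label{lm:support}
If $X_i(t)$ is a bad arm, then $W_i(t)=0$.
\end{lemma}

\begin{proof}
We argue by induction over the points of the Poisson processes. While $i$ is undecided, $W_i$ does not change. If the first arm that $i$ adopts is bad, then $W_i(0)=0$. So trials preserve the claim. An arrow involving an undecided agent changes nothing.

Now consider an arrow at $i$ naming $j$, with both agents decided, after which $X_i$ is bad. If $U\ge a+b$, no bad arm can be adopted. So $X_i$ was already bad, and $W_i$ remains $0$. If $U<a+b$, then $X_j$ is bad, since a good arm would have been adopted. Hence $W_j=0$, which settles the case $U<a$. If $a\le U<a+b$, the arm $X_j$ was rejected. So $X_i$ was already bad, and the new $W_i$ is the average of two zeros.
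\end{proof}

Let $f=W-q$ and $v(t)=\E\|f(t)\|^2$. Lemma \ref{lm:support} gives
\begin{equation}\label{eq:cheb}
z_l(t)\le v(t)/q^2 .
\end{equation}
Let $\chi_{ij}(t)$ be the indicator that $i$ and $j$ are both decided, and put
\[
\calD(t)=\E\sum_{i,j}c_{ij}\chi_{ij}(f_j-f_i)^2 .
\]
For a matrix $H$, write $H^+=\max_iH(i,i)$.

\begin{lemma}\label{lm:energy}
The following hold.
\begin{enumerate}
\item $v'=-\frac b4\calD$. Hence $v$ is nonincreasing, and $\int_t^\infty\calD\le4v(t)/b\le4q/b$.
\item Let $H$ be a function of $L$ with $H\succeq0$ and $LH\preceq I$, and let $\varphi=\E\ip f{Hf}$. Then
\[
\varphi'\le-2\kappa\,\E\ip f{LHf}+2e^{-\nu t/2}\sqrt\varphi+H^+\calD .
\]
\item For all $s\ge0$ and $T>0$,
\[
b\int_0^T\E\ip f{M_sf}\,dt\ \le\ 2e^3\Big(5q\,(M_s\Gamma_T)^++\frac{4b}{\nu^2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be self-adjoint and $h=Hf$. The coordinate $f_i$ jumps by $f_j-f_i$ at rate $aP(i,j)\chi_{ij}$, and by half this amount at rate $bP(i,j)\chi_{ij}$. By \eqref{eq:jump} and the symmetry of $c_{ij}\chi_{ij}$, the drift of $\ip f{Hf}$ is
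\begin{equation}\label{eq:drift}
-\kappa\sum_{i,j}c_{ij}\chi_{ij}(h_j-h_i)(f_j-f_i)+\Big(a+\frac b4\Big)\sum_{i,j}c_{ij}\chi_{ij}H(i,i)(f_j-f_i)^2 .
\end{equation}
Taking $H=I$ proves part 1, since $v(0)=q(1-q)$.

For part 2, the second term of \eqref{eq:drift} has expectation at most $H^+\calD$. By \eqref{eq:dir}, the first term equals
\[
-2\kappa\ip f{LHf}+\kappa\sum_{i,j}c_{ij}(1-\chi_{ij})(h_j-h_i)(f_j-f_i).
\]
We have $|f_j-f_i|\le1$, and \eqref{eq:undecided} gives $\E\sum c_{ij}(1-\chi_{ij})\le2e^{-\nu t}$. Also
\[
\sum_{i,j}c_{ij}(h_j-h_i)^2=2\ip{Hf}{LHf}\le2\ip f{Hf}.
\]
By the Cauchy--Schwarz inequality, the term containing $1-\chi_{ij}$ has expectation at most $2e^{-\nu t/2}\sqrt\varphi$.

For part 3, take $H=M_s\Gamma_T$, so that $LH=M_s-H/T\preceq I$. Part 2 and the inequality $2\sqrt\varphi\le\nu\varphi/2+2/\nu$ give
\[
\varphi'+2\kappa\,\E\ip f{M_sf}\ \le\ \Big(\frac2T+\frac\nu2e^{-\nu t/2}\Big)\varphi+\frac2\nu e^{-\nu t/2}+H^+\calD .
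\]
Let $A(t)$ be the integral over $[0,t]$ of the coefficient of $\varphi$ on the right. Then $A(T)\le3$. Multiply by $e^{-A(t)}$, integrate over $[0,T]$, and use $\varphi(T)\ge0$ and part 1. This yields
\[
2\kappa e^{-3}\int_0^T\E\ip f{M_sf}\,dt\ \le\ \varphi(0)+\frac4{\nu^2}+\frac{4qH^+}b .
\]
The $f_i(0)$ are independent and centered, so $\varphi(0)=q(1-q)\sum_i\pi_iH(i,i)\le qH^+$. The claim follows because $2\kappa>1/2$ and $b\le1$.
\end{proof}

Taking $s=0$ in part 3 and using \eqref{eq:cheb}, we obtain
\begin{equation}\label{eq:layer}
b_l\int_0^Tz_l\,dt\ \le\ 2e^3\Big(\frac{5g_T^+}{q_l}+\frac{4b_l}{\nu^2q_l^2}\Big)\qquad\text{whenever }p_l>\frac12 .
\end{equation}
This also holds trivially when $b_l=0$.

\subsection{Summing over the arms}

Let $l_*$ be the largest $l<K$ with $p_l>1/2$. If $l_*<K-1$, then $p_{l_*+1}\le1/2$, and so
\[
\sum_{l>l_*}b_l\le\frac12\le\sum_{l\le l_*}b_l .
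\]
Since $z_l$ is nonincreasing in $l$, the terms with $l>l_*$ in \eqref{eq:layers} contribute no more than those with $l\le l_*$. For $l\le l_*$ we have $q_l\ge\mu l/(2K)$ and $q_l\ge\mu/K$. Using $\sum_lb_l\le1$, \eqref{eq:pref} and \eqref{eq:layer}, we conclude that
\[
R(T)\le40e^3\,\frac{K(1+\log K)}\mu\,g_T^++16e^3\,\frac{K^4}{\mu^4}+K .
\]
This is the upper bound in Theorem \ref{thm:main}.

Finally, $y_1$ is nondecreasing, so $1-y_1(T)\le T^{-1}\int_0^T(z_1+y_0)\,dt$. The upper bound in Theorem \ref{thm:time} follows from \eqref{eq:undecided} and from \eqref{eq:layer} with $l=1$.

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

Write $g=g_T$ and $M=M_s$, and fix a vertex $o$. By transitivity, $\pi$ is uniform and $P$ is symmetric. The hypotheses give $\varepsilon s/g_s\to0$. Since $g_s\le s$, they also give $\varepsilon\to0$. The resolvent identity $\Gamma_T-\Gamma_s=(1-s/T)M\Gamma_T$ shows that
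\begin{equation}\label{eq:slow}
(M\Gamma_T)(o,o)=o(g).
\end{equation}

Fix $\tau\ge1$. Steps 1--5 find the regret up to time $\tau\theta$, and Step 6 bounds the rest. In Steps 1--5 we also fix a time $t_1>0$. All times there are at most $\tau\theta$, and the error terms are uniform in time. Implied constants may depend on $K$, $\mu$, $(\delta_k)$, $\tau$ and $t_1$, while $C_\tau$ denotes a constant that does not depend on $t_1$. All estimates are for sufficiently late terms of the sequence.

\paragraph{Step 1: The spread of a disagreement.}
Let a set $S$ of agents evolve as follows. After an arrow at $i$ naming $j$ with $U<1-\varepsilon$, agent $i$ is in $S$ if and only if $j$ was. After such an arrow with $U\ge1-\varepsilon$, agent $i$ is in $S$ if and only if $i$ or $j$ was. This evolution commutes with unions. Suppose that two copies of the dynamics have no undecided agents and use the same arrows. Since all $p_k\ge1-\varepsilon$, the set on which they disagree stays inside $S$ if it starts inside $S$.

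Starting from $S(0)=\{x\}$, define
\[
m_u(i,x)=\Pp(i\in S(u)),\qquad\beta_u(i,x)=\sum_jP(i,j)\,\Pp(i\in S(u),\,j\notin S(u)),\qquad n(u)=\E|S(u)|.
\]
The drift of $\mathbf 1_S$ at $i$ is $-(L\mathbf 1_S)_i+\varepsilon\ind{i\in S}\sum_{j\notin S}P(i,j)$. Hence
\begin{equation}\label{eq:duhamel}
m_u=e^{-uL}+\varepsilon\int_0^ue^{-(u-r)L}\beta_r\,dr .
\end{equation}
By transitivity, all row and column sums of the nonnegative matrix $\varepsilon\beta_r$ equal $n'(r)$. So its Euclidean operator norm is at most $n'(r)$.

By the symmetry of $P$, agents enter $S$ at expected total rate $n'/\varepsilon$. Lemma \ref{lm:flip} with $f=\mathbf 1_S$ and $\xi=0$ therefore gives
\[
\frac{g_s}\varepsilon\,(n(t)-1)\le s\,n(t)+2\int_0^tn .
\]
Once $\varepsilon s/g_s\le1/2$, Gronwall's inequality yields $n(t)\le2\exp(4\varepsilon t/g_s)\le C_\tau$.

Let $w$ be the row of $M^{1/2}$ at $o$, and let $|\cdot|$ be the Euclidean norm. The matrix $M^{1/2}$ is the average of $e^{-suL}$ when $u$ has the Gamma distribution with shape $1/2$ and scale $1$. So $w$ is a probability vector. By \eqref{eq:duhamel},
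\[
|wm_u|\le|we^{-uL}|+\int_0^u|we^{-(u-r)L}|\,n'(r)\,dr .
\]
Young's convolution inequality and \eqref{eq:slow} now give
\begin{equation}\label{eq:spread}
\int_0^{\tau\theta}|wm_u|^2du\ \le\ n(\tau\theta)^2\int_0^{\tau\theta}(Me^{-2uL})(o,o)\,du\ \le\ C_\tau\,(M\Gamma_T)(o,o)=o(g),
\end{equation}
where we used $2\tau\theta\le T$.

\paragraph{Step 2: Removing the undecided agents.}
Define $\tilde X$ like $X$, except that at time $t_1$ every undecided agent is given arm $1$. Let $\tilde y_k(t)=\Pp(\tilde X_o(t)=k)$.

Start $S$ at time $t_1$ from $\{i:\zeta_i>t_1\}$, and add $i$ to it again after each arrow at $i$ during $(t_1,\zeta_i)$. This set contains every agent at which $X$ and $\tilde X$ disagree. Indeed, an agent that is undecided in $X$ is itself a disagreement, so trials create no new ones. At an arrow, such an agent is added again, and all other agents are covered by the rule of Step 1. The expected number of additions per agent, including the initial one, is $(1+1/\nu)e^{-\nu t_1}$. The later spread of each addition depends only on later arrows. Thus
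\begin{equation}\label{eq:reset}
|y_k(t)-\tilde y_k(t)|\le(1+1/\nu)\,e^{-\nu t_1}\,n(\tau\theta)\le C_\tau e^{-\nu t_1}\qquad(t\ge t_1).
\end{equation}

Next, compare $X$ on $[0,t_1]$ with the process that uses the same points but has all means equal to $1$. The probability $d(t)$ that they disagree at a given agent satisfies $d(0)=0$ and $d'\le2d+2\varepsilon$. So $d(t_1)=o(1)$. In the second process the arms are exchangeable. Therefore
\begin{equation}\label{eq:init}
|\tilde y_k(t_1)-1/K|\le2e^{-\nu t_1}+o(1).
\end{equation}

\paragraph{Step 3: The frequency of disagreement between neighbors.}
In Steps 3--5, let $t\ge t_1$, put $f_i^k=\ind{\tilde X_i=k}$, define $B_{kl}$ from $\tilde X$, and let $B=\sum_{k\ne l}B_{kl}$. The drift of $f^k_i$ is
\[
\sum_jP(i,j)\,p_{\tilde X_j}(f_j^k-f_i^k),
\]
which differs from $-(Lf^k)_i$ by at most $\varepsilon\sum_jP(i,j)\ind{\tilde X_j\ne\tilde X_i}$.

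For $k\ne l$ consider $\Phi=\ip{f^k}{\Gamma_sf^l}\in[0,s]$. A switch of agent $i$ between arms $k$ and $l$ contributes a second-order term $-g_s/N$ to $\Phi$, and other switches contribute none. Since $\ip{f^k}{f^l}=0$ and $L\Gamma_s=I-M$, we get
\[
\big|(\E\Phi)'-2\E\ip{f^k}{Mf^l}+(p_k+p_l)\,g_sB_{kl}\big|\le2s\varepsilon B .
\]
Replace $p_k+p_l$ by $2$, which costs at most a further $2s\varepsilon B$, and integrate:
\begin{equation}\label{eq:interface}
\Big|g_s\int_{t_1}^tB_{kl}-\int_{t_1}^t\E\ip{f^k}{Mf^l}\Big|\le s+2s\varepsilon\int_{t_1}^tB .
\end{equation}
Sum over $k\ne l$, and use $s\varepsilon=o(g_s)$ to absorb the last term. This gives
\begin{equation}\label{eq:totalB}
\int_{t_1}^{\tau\theta}B=O(\theta/g)=O(1/\varepsilon).
\end{equation}
Consequently the right-hand side of \eqref{eq:interface} is $O(s)=o(\theta)$.

\paragraph{Step 4: Local averages are concentrated.}
Let $F_k(t)=\sum_xw_xf_x^k(t)$. By transitivity, $\E F_k=\tilde y_k$ and $\E F_kF_l=\E\ip{f^k}{Mf^l}$.

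Fix $t$. The variance of $F_k(t)$ is the expected sum of the squared jumps of the martingale $r\mapsto\E[F_k(t)\mid\tilde X(r)]$, in the natural filtration of $\tilde X$. The deterministic change at time $t_1$ causes no jump of this martingale.
\begin{itemize}
\item At a time $r>t_1$, agent $i$ switches at expected rate at most $B(r)$. By Step 1, the switch moves the martingale by at most $(wm_{t-r})_i$.
\item At a time $r<t_1$, agent $i$ switches at rate at most $1$. Until time $t_1$, the vector $d$ of disagreement probabilities of two coupled copies satisfies $d'\le2Pd$. So the switch moves the martingale by at most $(wm_{t-t_1}e^{2(t_1-r)P})_i$.
\end{itemize}
It follows that
\[
\operatorname{Var}F_k(t)\le t_1e^{4t_1}|wm_{t-t_1}|^2+\int_{t_1}^tB(r)\,|wm_{t-r}|^2\,dr .
\]
Integrating over $t$ and using \eqref{eq:spread} and \eqref{eq:totalB}, we get $\int_{t_1}^{\tau\theta}\operatorname{Var}F_k=o(g/\varepsilon)=o(\theta)$. Hence
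\begin{equation}\label{eq:decor}
\int_{t_1}^{\tau\theta}\big|\E\ip{f^k}{Mf^l}-\tilde y_k\tilde y_l\big|\,dt=o(\theta).
\end{equation}

\paragraph{Step 5: The regret up to time $\tau\theta$.}
As in \eqref{eq:y}, we have $\tilde y_k'=\varepsilon\sum_l(\delta_l-\delta_k)B_{kl}$. Since $\varepsilon/g_s\sim1/\theta$, equations \eqref{eq:interface} and \eqref{eq:decor} give
\[
\tilde y_k(t)=\tilde y_k(t_1)+\frac1\theta\int_{t_1}^t\sum_l(\delta_l-\delta_k)\,\tilde y_k\tilde y_l\,dr+o(1).
\]
The system $\eta_k'=\sum_l(\delta_l-\delta_k)\eta_k\eta_l$ with $\eta_k(0)=1/K$ has the solution
\[
\eta_k(u)=\frac{e^{-\delta_ku}}{\sum_le^{-\delta_lu}} .
\]
Its right-hand side is Lipschitz on the simplex, and $t_1/\theta\to0$. By \eqref{eq:reset}, \eqref{eq:init} and Gronwall's inequality, for each $u\in(0,\tau]$,
\[
\limsup|y_k(u\theta)-\eta_k(u)|\le C_\tau e^{-\mu t_1/K}.
\]
As $t_1$ was arbitrary, $y_k(u\theta)\to\eta_k(u)$. Since $\varepsilon\theta=g$, bounded convergence gives
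\begin{equation}\label{eq:head}
\frac{\tilde R(\tau\theta)}g\to\int_0^\tau\sum_k\delta_k\eta_k(u)\,du=\log K-\log\sum_ke^{-\delta_k\tau}.
\end{equation}

\paragraph{Step 6: The regret after time $\tau\theta$.}
We return to $X$. Implied constants now depend only on $K$, $\mu$ and $(\delta_k)$. Fix $l$ with $b_l>0$. Then $b=b_l\asymp\varepsilon$ and $p_l>1/2$. Let $f$, $v$ and $\calD$ be as in Appendix \ref{app:upper}. We split
\[
v=\E\ip f{Mf}+\E\ip f{(I-M)f}.
\]
For the first term, part 3 of Lemma \ref{lm:energy} and \eqref{eq:slow} give $b\int_0^T\E\ip f{Mf}\,dt=o(g)$.

The same part with $s=0$ gives $b\int_0^Tv=O(g)$. Since $v$ is nonincreasing, $v(\tau\theta)=O(1/\tau)$. Now apply part 2 with $H=\Gamma_s$, for which $LH=I-M$ and $0\le\varphi\le s$. Integrating over $[\tau\theta,T]$ and using part 1, we obtain
\[
2\kappa b\int_{\tau\theta}^T\E\ip f{(I-M)f}\,dt\ \le\ bs+\frac{4b\sqrt s}\nu+4g_s\,v(\tau\theta)\ =\ o(g)+O(g/\tau).
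\]
By \eqref{eq:layers} and \eqref{eq:cheb}, it follows that
\[
0\le\tilde R(T)-\tilde R(\tau\theta)\le o(g)+O(g/\tau).
\]
Combine this with \eqref{eq:head} and let $\tau\to\infty$. We get $\tilde R(T)/g\to\log K$. Finally, $|R(T)-\tilde R(T)|\le K\varepsilon\to0$ by \eqref{eq:pref}, and $g\ge1/2$. This proves Theorem \ref{thm:const}.

\end{document}
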